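# The Price of Variable Selection in Coordinate Descent for Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Least squares Non-negative Matrix Factorization (NMF) is commonly solved one variable at a time. *FastHals* visits the variables cyclically, while the method GCD of Hsieh and Dhillon selects those that decrease the objective most. In this paper, we ask how much can be lost by selecting variables, even if the selection is free. We count the updates needed per digit of accuracy near a nondegenerate solution with $N$ variables and rank $k\ge3$. We first show that greedy selection loses at most a factor $N^{1-2/k+o(1)}$ against *FastHals*. We then construct non-negative data on which this exponent is attained from an open set of initial points. Both bounds hold for every approximately greedy rule, and for GCD when the two factors share one stopping threshold. The lower bound also holds for GCD as published, with its recommended tolerance. For rank two, the upper bound is $N^{o(1)}$.

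## Categories and Subject Descriptors

G.1.6 [Numerical Analysis]: Optimization

## General Terms

Algorithms, Theory

## 1. INTRODUCTION

For a non-negative $m\times n$ matrix $V$ and a rank $k$, least squares NMF is the problem

$$\min_{W,H\ge0} f(W,H)=\tfrac12\|V-WH\|_F^2,\qquad W\in\mathbb R^{m\times k},\ H\in\mathbb R^{k\times n}.\tag{1}$$

It has $N=k(m+n)$ variables, and each of them can be optimized in closed form. **FastHals** [2] does so in cyclic order. GCD [10] uses the same update, but tracks the decrease that each variable offers and selects the large ones. In the experiments of [10], this saves many updates.

Existing theory also favors selection. For strongly convex problems, [13] gives greedy selection a rate bound at least as good as that of random selection, and [15] shows that the cyclic order can be quadratically slower than random selection. These results do not say whether variable selection can be harmful. *When both methods converge to the same factorization, how many more updates can greedy selection need than FastHals?*

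We show that the answer is determined by the rank. Let the cost of a method be its asymptotic number of updates per factor $e$ of accuracy. Over problems of rank $k\ge3$ with at most $N$ variables, we prove

$$\sup\ \frac{\mathrm{cost}(\text{greedy})}{\mathrm{cost}(\text{FastHals})+N}=N^{1-2/k+o(1)}.\tag{2}$$

The term $N$ charges FastHals at least one sweep, so nearly diagonal problems do not contribute. The loss is essentially $N^{1/3}$ for rank three and $N^{1/2}$ for rank four, and it approaches $N$ as the rank grows. To our knowledge, no polynomial advantage of the cyclic order over greedy selection in this sense was known, even for general convex quadratics.

Section 2 defines the methods and their cost. Section 3 proves the upper bound, and Section 4 constructs the data for the lower bound. We compare with earlier results in Section 5 and discuss the limits of ours in Section 6.

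## 2. COST OF COORDINATE DESCENT FOR LEAST SQUARES NMF

### 2.1 Variable selection strategies

An *update* minimizes (1) exactly over one variable, and its *gain* is the resulting decrease of $f$. We consider four strategies.

1. **FastHals** sweeps through columns $1,\dots,k$ of $W$ and then rows $1,\dots,k$ of $H$. We call these $2k$ sets of variables *groups*.
2. A **$\theta$-greedy rule**, $0<\theta\le1$, always picks a variable whose gain is at least $\theta$ times the largest current gain.
3. **GCD** [10, Section 2.2] alternates between phases on $W$ and on $H$, beginning with $W$. A phase records the largest gain $p^{\rm init}$ in its factor. It then updates each row of $W$ (or column of $H$) greedily until all its gains are below $\epsilon p^{\rm init}$. The recommended tolerance is $\epsilon=0.001$.
4. **GCD′** is GCD with $p^{\rm init}$ taken over both factors. This costs nothing extra, since the gains of the other factor are current when its phase ends.

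A phase with $p^{\rm init}=0$ is empty. Gains are unchanged by the scaling $(W,H)\to(W\Lambda,\Lambda^{-1}H)$, where $\Lambda$ is positive and diagonal, and updates commute with it.

### 2.2 Cost near a solution

Let $R=V-WH$. The gradients are $G^W=-RH^T$ and $G^H=-W^TR$, and the second derivative of $f$ in a direction $(X,Y)$ is

$$\|XH+WY\|_F^2-2\langle R,XY\rangle.\tag{3}$$

Let $z^*=(W,H)$ be a stationary point in which no group is zero. Its *support* is the set of its $N_+$ positive variables, its *face* is the set of points with the same support, and its *orbit* is the set of its scalings. We write $g$ for the gradient and $P$ for the Hessian at $z^*$, both restricted to the support.

We call $z^*$ *nondegenerate* if the gradient is strictly positive off the support, $P\succeq0$, and $\ker P$ is the tangent space of the orbit. Near such a point, updates on the support are not clipped at zero, and updates off the support give zero. Thus a run that converges to a point of the orbit eventually stays in the face.

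Let $\Delta(z)=f(z)-f(z^*)$. For $z$ in the face, let $x$ be its displacement from the nearest point of the orbit. As $z\to z^*$,

$$\Delta=\tfrac12x^TPx+o(|x|^2),\qquad g=Px+o(|x|),\qquad |x|=O(|Px|).\tag{4}$$

Consider a run $z_0,z_1,\dots$, with one update per step, that converges to a point of the orbit. Its *cost* is $\limsup_t t/\log(1/\Delta(z_t))$, or zero if it terminates. The cost of a method is the supremum over such runs.

Order the variables as in FastHals, and let $L$ be the lower triangular part of $P$, including the diagonal. The Jacobian of a sweep is the Gauss–Seidel matrix $T=I-L^{-1}P$, which satisfies

$$v^*Pv-(Tv)^*P(Tv)=(v-Tv)^*\operatorname{diag}(P)(v-Tv).\tag{5}$$

So $T$ fixes $\ker P$ and is a strict contraction modulo $\ker P$. Let $\rho<1$ be the largest modulus of its eigenvalues other than 1.

**Lemma 1**

*Let $z^*$ be nondegenerate. Each of the four strategies, started in the face close enough to $z^*$, stays in any prescribed neighborhood of $z^*$ and converges to a point of the orbit. Moreover,*

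$$\mathrm{cost}(\text{FastHals})=\frac{N}{2\log(1/\rho)}.\tag{6}$$

*Proof.* Call a sweep, a $\theta$-greedy update, or a pair of phases a round. A round with total gain $p$ starts with $|g|=O(\sqrt p)$ and stays within $O(\sqrt p)$ of its start. For a $\theta$-greedy update this is immediate. For a sweep, it holds because each entry of $g$ vanishes at some moment. For phases, it holds because each subproblem is strictly convex on the support, and a nonempty phase collects the largest gain of its factor. By (4), each round reduces $\Delta$ by a fixed fraction, and the total displacement is $O(\sqrt{\Delta(z_0)})$.

If a map is differentiable at a fixed point and its Jacobian has spectral radius $\rho<1$, then the supremum of $\limsup_j|x_j-x^*|^{1/j}$ over iterations converging to that point is $\rho$ [14, Theorem 10.1.4]. Applying this to the sweep modulo scaling gives (6). ∎

## 3. AN UPPER BOUND ON THE LOSS

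In this section $k\ge2$, and we rescale the variables so that $P$ has unit diagonal. This leaves $\rho$ unchanged, and gives the same matrix at all points of the orbit. Let $\lambda$ be its smallest positive eigenvalue. Greedy selection always achieves the rate given by $\lambda$, so we need to bound $(1-\rho)/\lambda$.

### 3.1 The skew part of a sweep

Let $K=L-L^T$. Variables in one group are not coupled, so $\|P\|,\|K\|\le2k$.

Let $\Sigma$ be the $k\times k$ matrix with $\Sigma_{rr'}=\operatorname{sign}(r-r')$, and let $\varphi_j=(e^{2\pi ijr/k})_{r=1}^k$. Summing a geometric series gives

$$\Sigma\varphi_j=-i\cot(\pi j/k)\,\varphi_j+(\text{a multiple of }\mathbf 1),\qquad 1\le j<k.\tag{7}$$

Hence the compression of $\Sigma$ to $\mathbf 1^\perp$ has norm $\cot(\pi/k)$. The next lemma shows that, apart from $k^2$ dimensions, the $2k$ groups of NMF behave like $k$ groups.

**Lemma 2**

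*On a complex subspace of codimension at most $k^2$,*

$$|v^*Kv|\le\cot(\pi/k)\,|v|^2+C_k|v|\sqrt{v^*Pv}.$$

*Proof.* Write $\langle u,v\rangle_P=u^*Pv$. Let $x_r$ and $y_r$ be the parts of $v$ in column $r$ of $W$ and row $r$ of $H$. Put $v_r=x_r+y_r$, $x=\sum x_r$ and $y=\sum y_r$.

We use the subspace of directions $(X,Y)$ with $W^TX=0$. There (3) gives $\langle x_r,y_{r'}\rangle_P=0$ for $r\ne r'$. Therefore

$$v^*Kv=\sum_{r,r'}\Sigma_{rr'}\langle v_r,v_{r'}\rangle_P-2i\operatorname{Im}\langle x,y\rangle_P,\qquad \sum_r\|v_r\|_P^2=|v|^2+2\operatorname{Re}\langle x,y\rangle_P.$$

Since $\langle x,y\rangle_P=\langle x,v\rangle_P-\|x\|_P^2$, both $\operatorname{Re}\langle x,y\rangle_P$ and $|\operatorname{Im}\langle x,y\rangle_P|$ are at most $\sqrt k\,|v|\,\|v\|_P$.

Now replace each $v_r$ by $v_r-v/k$. This changes the double sum by at most $C_k|v|\|v\|_P$ and does not increase $\sum\|v_r\|_P^2$. The new vectors sum to zero, so by (7) their double sum has modulus at most $\cot(\pi/k)\sum\|v_r\|_P^2$. ∎

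### 3.2 The spectral radius of FastHals

**Theorem 1**

*For $k\ge2$ and $\alpha>1-2/k$, there is $C=C(k,\alpha)$ such that every nondegenerate solution satisfies*

$$1-\rho\le C\,N_+^{\alpha}\,\lambda.$$

*Proof.* We may assume $\alpha<1$. Fix angles $\pi/2-\pi/k<\phi_0<\phi_1<\phi=\alpha\pi/2$. All constants below depend only on $k$ and $\alpha$. Define

$$F(\zeta)=\zeta P-I-K.$$

From $2L=I+P+K$ we get $2L(wI-T)=(1-w)F\big(\frac{1+w}{1-w}\big)$ and $F(-1)=-2L$. So the zeros $\zeta_j$ of $\det F$, at most $N_+$ in number, satisfy

$$|\zeta_j|\le r_0:=2/(1-\rho).$$

On the negative real axis, $\operatorname{Re}v^*Fv\le-|v|^2$, so $\|F^{-1}\|\le1$ there. Being rational, $F^{-1}$ is therefore analytic at infinity. We will bound it outside a disc of radius $CN_+^\alpha r_0$.

*Step 1: removing the exceptional dimensions.* By Lemma 2, for a suitable $C_0$ and $B=(\tan\phi_0)I+C_0P$, we have $|v^*Kv|\le v^*Bv$ on a subspace of codimension at most $k^2$. By the min-max principle, $iB^{-1/2}KB^{-1/2}$ has at most $2k^2$ eigenvalues outside $[-1,1]$. Separating them gives skew-Hermitian matrices with

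$$K=K_0+K_1,\qquad |v^*K_0v|\le v^*Bv\ \text{ for all }v,\qquad \operatorname{rank}K_1\le2k^2,\qquad\|K_1\|\le C.$$

Let $F_0=F+K_1$. For a unit vector $v$ we can write

$$v^*F_0v=(\zeta-i\kappa_2)\,v^*Pv-(1+i\kappa_1),$$

with real $|\kappa_1|\le\tan\phi_0$ and $|\kappa_2|\le C_0$. Take $C_1\ge1$ large and let

$$\Omega=\{\zeta:\ |\arg\zeta|>\phi_1,\ |\zeta|>C_1r_0\}.$$

On $\Omega$, the angle between $\zeta-i\kappa_2$ and $1+i\kappa_1$ is at least $(\phi_1-\phi_0)/2$. Hence $|v^*F_0v|\ge c$ and $\|F_0^{-1}\|\le C$ there.

*Step 2: a bound outside a sector.* The function $\chi=\det(I-F_0^{-1}K_1)$ is analytic and nonzero on $\Omega$, and $|\chi|\le C$ because $K_1$ has bounded rank. On the negative axis, $1/\chi=\det(I+F^{-1}K_1)$ is also bounded. Apply Harnack's inequality to $\log(C/|\chi|)$ along the circular arc from $-|\zeta|$ to $\zeta$. This gives $|\chi(\zeta)|\ge c$ when $|\arg\zeta|\ge\phi$ and $|\zeta|\ge2C_1r_0$.

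The singular values of $I-F_0^{-1}K_1$ are bounded, and all but $4k^2$ of them equal 1. Their product is $|\chi|$, so the smallest is bounded below. Thus

$$\|F(\zeta)^{-1}\|\le C_2\qquad\text{for }|\arg\zeta|\ge\phi,\ |\zeta|\ge2C_1r_0.\tag{8}$$

*Step 3: a bound inside the sector.* Let $r_1=2C_1r_0/\sin\phi$. The sector $|\arg(\zeta+r_1)|<\phi$ contains all the $\zeta_j$, and (8) holds on its complement. The map $\psi(\zeta)=(\zeta+r_1)^{1/\alpha}$ takes it onto the right half-plane. Counting multiplicities, set

$$b(\zeta)=\prod_j\frac{\psi(\zeta)-\psi(\zeta_j)}{\psi(\zeta)+\overline{\psi(\zeta_j)}}.$$

Then $bF^{-1}$ is analytic and bounded in the sector, and $|b|=1$ on the boundary. The maximum principle gives $\|bF^{-1}\|\le C_2$.

If $\zeta$ is in the sector and $|\zeta|\ge r_2:=r_1+2r_1(4N_+)^\alpha$, then $|\psi(\zeta)|\ge4N_+|\psi(\zeta_j)|$ for every $j$, so $|b(\zeta)|\ge1/2$. Together with (8), this gives $\|F^{-1}\|\le2C_2$ for all $|\zeta|\ge r_2$.

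*Step 4: recovering $\lambda$.* Expand $F^{-1}=A_0+A_1/\zeta+\cdots$. Cauchy's estimate gives $\|A_1\|\le2C_2r_2$. Comparing coefficients in $F^{-1}F=FF^{-1}=I$ gives $A_0P=0$ and $PA_1-(I+K)A_0=I$. Hence $PA_1P=P$. Testing this on an eigenvector for $\lambda$ yields

$$1/\lambda\le\|A_1\|\le CN_+^\alpha/(1-\rho).\qquad∎$$

### 3.3 Cost analysis

**Theorem 2**

*Let $k\ge2$ and $\alpha>1-2/k$. At every nondegenerate solution, every $\theta$-greedy rule has cost at most*

$$\frac{C(k,\alpha)}{\theta}\cdot\frac{N_+^{1+\alpha}}{N}\cdot\big(\mathrm{cost}(\text{FastHals})+N\big).$$

*The same holds for GCD′ with $\theta=\epsilon$.*

*Proof.* We use the standard estimate for greedy selection [13]. By (4), the largest gain is at least

$$(1-o(1))\frac{|Px|^2}{2N_+}\ge(1-o(1))\frac{\lambda\Delta}{N_+}.$$

So the cost is at most $N_+/(\theta\lambda)$. For GCD′, apply the estimate at the start of the phase and note that $\Delta$ only decreases afterwards. Now use Theorem 1, equation (6), and $1/(1-\rho)\le1+1/\log(1/\rho)$. ∎

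Since $N_+\le N$, this is the upper bound in (2). The factor $N_+/N$ reflects the benefit of sparsity observed in [10].

## 4. DATA ON WHICH VARIABLE SELECTION IS SLOW

**Theorem 3**

*Let $k\ge3$, $0<\alpha<1-2/k$, $0<\theta\le1$ and $0<\epsilon<1/400$. There are $c,C>0$ such that for every $d\ge2$ there is a problem (1) with $V\ge0$ and $d\le N\le Cd$, a nondegenerate solution, and a nonempty open set of initial points with the following property. From these points all four strategies converge to the orbit of the solution, and every run of GCD, GCD′ or a $\theta$-greedy rule has cost at least*

$$c\,N^\alpha\big(\mathrm{cost}(\text{FastHals})+N\big).$$

When the rows of $H$ are nearly parallel, a cyclic sweep rotates the slow part of the error as well as shrinking it. We use this rotation to make FastHals converge much faster than the smallest eigenvalue of $P$ suggests. We then duplicate a row and a column of the data many times, which forces greedy selection to follow a slow direction.

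The construction uses parameters $\beta,\eta,M,d,\varsigma,\nu,\tau$, chosen in this order, followed by a neighborhood of the solution. The integer $M$ is large, and each Greek parameter is small in terms of those before it. Only $k,\alpha,\theta,\epsilon$ determine the first three.

### 4.1 A model problem

For real $\gamma$, let $J_\gamma=\begin{pmatrix}I&\gamma I\\-\gamma I&I\end{pmatrix}$.

**Lemma 3**

*Let $0<\alpha<\frac2\pi\arctan|\gamma|$. There is $c>0$ such that, for every $d\ge2$ and all small $\varsigma>0$, there are positive definite matrices $S_a,S_b$, indexed by $0,\dots,d$, with these properties:*

1. *All eigenvalues of $\operatorname{diag}(S_a,S_b)J_\gamma$ have modulus at most 2.*
2. *$(S_a)_{00}\ge c\max(d^\alpha,\|S_a\|,\|S_b\|)$ and $(S_b)_{00}=\varsigma$.*

*Proof.* Let $Z$ be the $d\times d$ lower triangular Toeplitz matrix formed from the Taylor coefficients of $(1-w)^{-\alpha}$. All its eigenvalues are 1. However, $\mathbf 1^TZ\mathbf 1$ is the coefficient of $w^{d-1}$ in $(1-w)^{-\alpha-2}$, which is at least $cd^{1+\alpha}$. Also,

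$$v^*Zv=\frac1{2\pi}\int_0^{2\pi}(1-e^{i\vartheta})^{-\alpha}\Big|\sum_jv_je^{ij\vartheta}\Big|^2d\vartheta$$

lies in the sector $|\arg w|\le\alpha\pi/2$.

Reversing the coordinates turns $Z$ into $Z^T$. So, in a real orthonormal basis of even and odd vectors,

$$Z=\begin{pmatrix}Z_a&\gamma Y\\-\gamma Y^T&Z_b\end{pmatrix},\qquad Z_a,Z_b\succeq0.$$

Order the blocks so that $\|Z_a\|\ge\|Z_b\|$. Then $\|Z_a\|\ge cd^\alpha$. The sector condition for $v=(a,ib)$, with $a,b$ real, says

$$2|a^TYb|\le\kappa_0(a^TZ_aa+b^TZ_bb),\qquad\kappa_0=\tan(\alpha\pi/2)/|\gamma|<1.$$

Let $h$ be a top eigenvector of $Z_a$ with $|h|^2=(1-\kappa_0)\|Z_a\|$. Then

$$\begin{pmatrix}Z_a-hh^T&Y\\Y^T&Z_b\end{pmatrix}\succeq0.$$

Take the square root of this matrix and add $(h^T,0)$ as row 0. The result $(F_a\ F_b)$ satisfies $F_a^TF_a=Z_a$, $F_b^TF_b=Z_b$ and $F_a^TF_b=Y$. Thus

$$Z=\operatorname{diag}(F_a,F_b)^TJ_\gamma\operatorname{diag}(F_a,F_b).$$

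Put $S_a=F_aF_a^T+\varsigma I$ and $S_b=F_bF_b^T+\varsigma I$. At $\varsigma=0$, the eigenvalues in property 1 are 0 and those of $Z$, so that property follows by continuity. Property 2 follows from $(S_a)_{00}\ge|h|^2$ and $\|S_a\|,\|S_b\|\le\|Z_a\|+\varsigma$. ∎

### 4.2 Construction of the data

**A small instance.** Let $U$ be the $k\times2$ matrix whose $r$th row is $\sqrt{2/k}\,(\cos\frac{2\pi r}k,\sin\frac{2\pi r}k)$, and let $\Pi=UU^T$. Then $U^TU=I$ and $U^T\mathbf 1=0$. The matrix $E=I-\Pi+\mathbf 1\mathbf 1^T$ has positive entries, and its kernel is the range of $U$. With $1/\beta$ an integer, set

$$W_0=\begin{pmatrix}I\\\beta\mathbf 1^T\end{pmatrix},\qquad H_0=\begin{pmatrix}\mathbf 1&\beta I&\sqrt\beta E\end{pmatrix},\qquad V_0=W_0H_0+\eta\begin{pmatrix}-\beta\mathbf 1&I&0\\1&-\beta^{-1}\mathbf 1^T&0\end{pmatrix}.$$

For $0<\eta<\beta^3$ we have $V_0\ge0$, and its last row is positive. The gradients are

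$$G^W=\eta\beta\begin{pmatrix}\mathbf 1\mathbf 1^T-I\\0\end{pmatrix},\qquad G^H=\eta\begin{pmatrix}0&\mathbf 1\mathbf 1^T-I&0\end{pmatrix}.$$

They vanish on the support and are positive off it.

At $\eta=0$, the form (3) vanishes only for $X=W_0\Lambda$, $Y=-\Lambda H_0$, and the support forces $\Lambda$ to be diagonal. These directions remain in the kernel for $\eta>0$, by stationarity. So the solution is nondegenerate for small $\eta$.

The Gram matrices

$$\Gamma=H_0H_0^T=\mathbf 1\mathbf 1^T+\beta E^2+\beta^2I,\qquad\Gamma'=W_0^TW_0=I+\beta^2\mathbf 1\mathbf 1^T$$

have constant diagonals in $(1,2)$. They satisfy $\Gamma U=\beta^2U$ and $\Gamma'U=U$, and $\beta^2\Gamma^{-1}\to\Pi$ as $\beta\to0$.

Write tril for the lower triangular part, including the diagonal. The following matrix has scalar symmetric part, which defines $b_0$ and $\gamma$:

$$U^T(\operatorname{tril}\Gamma+\beta^2\operatorname{tril}\Gamma'-\beta^2I)U=b_0\begin{pmatrix}1&\gamma\\-\gamma&1\end{pmatrix}.\tag{9}$$

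As $\beta\to0$, it tends to $\frac12(I+U^T\Sigma U)$. By (7), $|\gamma|\to\cot(\pi/k)$. So Lemma 3 applies for small $\beta$, and we take $\varsigma\le1/(Md)$. Put

$$S=\operatorname{diag}(S_a,S_b),\qquad Q_1=\dots=Q_{k-1}=S_b^{-1},\qquad Q_k=S_b^{-1}+\tfrac k2(S_a^{-1}-S_b^{-1}),$$

and fix $c_0\ge\max_r\|Q_r\|$.

**Splitting rows and columns.** To *split* a row by a positive unit vector $q$ is to replace it, in both $V$ and $W$, by its multiples $q_1,q_2,\dots$. Columns of $V$ and $H$ are split in the same way. This gives $J_1W_0$, $H_0J_2^T$ and $J_1V_0J_2^T$, where $J_1,J_2$ have orthonormal columns.

We may then add to the data any $\tilde R$ with $J_1^T\tilde R=0$ and $\tilde RJ_2=0$. The Gram matrices are unchanged, and the gradients become $J_1G^W$ and $G^HJ_2^T$. Decompose a direction as

$$X=J_1X_0+X',\qquad Y=Y_0J_2^T+Y',\qquad J_1^TX'=0,\qquad Y'J_2=0.$$

Then (3) equals the old form at $(X_0,Y_0)$ plus

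$$\operatorname{tr}(X'\Gamma X'^T)+\operatorname{tr}(Y'^T\Gamma'Y')-2\langle\tilde R,X'Y'\rangle.\tag{10}$$

This orthogonal decomposition respects supports and groups, so it decomposes $L$ and $T$ as well as $P$.

**The large instance.** Let $d'=(M+1)d$ and

$$q=\big(\nu,\dots,\nu,\sqrt{1-d'\nu^2}\big)\in\mathbb R^{d'+1}.$$

Split the last row and the first $k+1$ columns by $q$. We call the first $d'$ copies *light* and the last copy *heavy*.

Let $A=\operatorname{diag}(\mathbf 1_{Md}/\sqrt{Md},\,I_d)$, a matrix with $d'$ rows and columns indexed by $0,\dots,d$. Since $\operatorname{diag}(AA^T,1)$ is a projection fixing $q$, we can choose $O$ with orthonormal columns such that

$$OO^T=\operatorname{diag}(AA^T,1)-qq^T,\qquad O\to\begin{pmatrix}A\\0\end{pmatrix}\text{ as }\nu\to0.$$

In particular $O^Tq=0$. Let $\sigma=\sqrt{\beta^2-c_0\tau}$ and $B_r=\sqrt{1+\beta^2}\,(c_0I-Q_r)^{1/2}$. In the copies of the last row, add to the data

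- $\sigma OO^T$ in the copies of column 1;
- $\sqrt\tau\,OB_rO^T$ in the copies of column $r+1$, for $r=1,\dots,k$.

The first block of $V$ is now $(k\beta+\eta-\sigma)qq^T+\sigma\operatorname{diag}(AA^T,1)$, which is positive. The other $k$ blocks are positive for small $\tau$. So $V\ge0$.

Finally, split each of the first $k$ rows into $\beta^{-2}$ equal copies, and the heavy row into $\beta^{-1}$ equal copies. This step is needed only for GCD, and we identify earlier directions with their isometric images. We obtain a stationary point $z^*$ with $d\le N\le Cd$.

### 4.3 The behavior of FastHals

Only one summand of $P$ depends on $\tau$. It consists of the following directions: $OX$ on the copies of the last row, $(OY)^T$ on the copies of column 1, and $(Oy_r)^T$ on the positive entries of the copies of column $r+1$. Let $x_r$ be column $r$ of $X$. By (10), the form on this summand is

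$$\operatorname{tr}(X\Gamma X^T)+\operatorname{tr}(Y\Gamma'Y^T)-2\sigma\langle X,Y\rangle+\sum_r\big((1+\beta^2)|y_r|^2-2\sqrt\tau\,x_r^TB_ry_r\big).\tag{11}$$

At $\tau=0$ this is positive semidefinite, since $\Gamma\succeq\beta^2I$ and $\Gamma'\succeq I$. Its kernel consists of the vectors

$$\mathcal K(a,b):\qquad X=(a\ \ b)U^T,\qquad Y=\beta X,\qquad y_r=0,\qquad a,b\in\mathbb R^{d+1}.$$

For small $\tau$, take the Schur complement of (11) onto this subspace. The change in $\sigma$ contributes $c_0\tau\sum|x_r|^2$. Eliminating the $y_r$ contributes $-\tau\sum x_r^T(c_0I-Q_r)x_r$. All other terms are $o(\tau)$. Since $x_k=\sqrt{2/k}\,a$,

$$\sum_rx_r^TQ_rx_r=a^TS_a^{-1}a+b^TS_b^{-1}b.$$

The Schur complement is therefore $\tau S^{-1}+o(\tau)$. It follows that $z^*$ is nondegenerate, and that the pseudoinverse of $P$ satisfies

$$\tau P^+\to\mathcal KS\mathcal K^T\qquad(\tau\to0).\tag{12}$$

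The eigenvalues of $T$ are $1-w$, where $\det(P-wL)=0$. On the summand (11) at $\tau=0$, identity (5) shows that $w=0$ has multiplicity $2d+2$ and that all other roots have $|1-w|<1$.

To locate the small roots, put $w=\tau\omega$. By (9), $\mathcal K^TL\mathcal K\to b_0J_\gamma$. So the Schur complement of $P-\tau\omega L$, divided by $\tau$, tends locally uniformly to $S^{-1}-\omega b_0J_\gamma$. By Hurwitz's theorem, the small roots are $\tau\omega_j+o(\tau)$, where

$$S^{-1}\xi=\omega_jb_0J_\gamma\xi\quad\text{for some }\xi\ne0.$$

Lemma 3 gives $|\omega_j|\ge1/(2b_0)$, and multiplying by $\xi^*$ gives $|\arg\omega_j|\le\arctan|\gamma|$. Hence $\operatorname{Re}\omega_j\ge c$. The other summands do not depend on $\tau$, so $\rho\le1-c\tau/2$ for small $\tau$. By (6),

$$\mathrm{cost}(\text{FastHals})+N\le CN/\tau.\tag{13}$$

### 4.4 The behavior of greedy selection

Let $\ell(z)=\sqrt{Md}\,(XU)_{0,1}$, where $X$ is the component of $z$ in the coordinates of (11). This linear function vanishes on the orbit, and we also write $\ell$ for its coefficient vector. As $\nu\to0$, the coefficients tend to $(Ue_1)^T$ on each of the first $Md$ light rows, and to zero elsewhere. Since $\sqrt{2/k}<1$, we have $\|\ell\|_\infty\le1$ for small $\nu$.

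Define $\mu$ by $1/\mu=\ell^TP^+\ell$. By (12) and Lemma 3,

$$\frac1\mu=(1+o(1))\frac{Md\,(S_a)_{00}}{\tau}\ge\frac{c\,d^{1+\alpha}}{\tau}.\tag{14}$$

We first show that a small gradient confines the error to the single direction $P^+\ell$. For $g=Px$,

$$0\le x^TPx-\mu\,\ell(x)^2=\min_{t}\,(g-t\ell)^TP^+(g-t\ell).$$

For small $\nu$, the entries $a_0,b_0$ of $\mathcal K^Tg$ are at most $C\sqrt{Md}\,\|g\|_\infty$ in absolute value, and the others are at most $C\|g\|_\infty$. Choose $t$ to cancel the entry $a_0$. By (12), Lemma 3 and (14), the right side is at most

$$\frac C\tau\big(d\|S\|+Md\,\varsigma\big)\|g\|_\infty^2\le\frac{C}{M\mu}\|g\|_\infty^2.$$

Together with (4), this gives, in the face near $z^*$,

$$\frac\mu4\,\ell(z)^2\le\Delta(z)\le\frac\mu2\,\ell(z)^2+\frac{C_3}{M\mu}\|g\|_\infty^2,\tag{15}$$

where $C_3$ is independent of $M$ and $d$.

**Lemma 4**

*Consider a run in the face near $z^*$ in which every step $s$ satisfies $|s|\ge\kappa\|g\|_\infty$. Suppose that $M\ge64C_3/\kappa^2$, and that $\Phi=\mu\ell(z)^2-\Delta(z)$ is positive initially. Then the cost of the run is at least $1/(16\mu)$.*

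*Proof.* A step $s$ gains at least $s^2/2$ and changes $\ell(z)$ by at most $|s|$. So it changes $\Phi$ by at least

$$s^2/2-2\mu|\ell(z)||s|.$$

If $|s|\ge4\mu|\ell(z)|$, then $\Phi$ does not decrease. Otherwise $\|g\|_\infty\le4\mu|\ell(z)|/\kappa$, and (15) gives $\Phi\ge\mu\ell(z)^2/4$. In that case $\Phi$ decreases by at most $2\mu^2\ell(z)^2\le8\mu\Phi$.

Hence $\Phi(z_t)\ge(1-8\mu)^t\Phi(z_0)$. By (15), $\Delta\ge\Phi/4$. The claim follows, since $\mu\le1/16$ for small $\tau$. ∎

The diagonal of the Hessian lies in $[1,2]$ near $z^*$. So a $\theta$-greedy rule satisfies the step condition with $\kappa=\sqrt\theta/2$.

### 4.5 The behavior of GCD

A phase of GCD looks at only one factor, so it could take steps much smaller than the gradient in the other. We show that this does not happen on our data. In this subsection $\|\cdot\|$ is the maximum norm or its induced operator norm. We write $g=(g^W,g^H)$ and $u=\beta g^H$.

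If updates in $W$ change $g^W$ to $e$, they add $\tilde T_1(g^W-e)$ to $u$. If updates in $H$ change $u$ to $u'$, they add $\tilde T_2(u-u')$ to $g^W$. Up to errors that vanish as the neighborhood shrinks,

$$\tilde T_1=-\beta P_{HW}P_{WW}^{-1},\qquad\tilde T_2=-\beta^{-1}P_{WH}P_{HH}^{-1}.$$

By (3), the entry of $P$ for $W_{ir}$ and $H_{r'j}$ is $W_{ir'}H_{rj}-\delta_{rr'}R_{ij}$. As $\tau$, $\nu$ and $\eta$ tend to zero, only three couplings remain.

1. The light rows are coupled to the light copies of column 1 by $-\beta AA^T\otimes I$. Here $\tilde T_1=AA^T\otimes\beta^2\Gamma^{-1}$ and $\tilde T_2=AA^T\otimes\Gamma'^{-1}$. As $\beta\to0$, these tend to $AA^T\otimes\Pi$ and $AA^T\otimes I$.
2. Each of the $\beta^{-2}$ copies of row $r\le k$ is coupled to $H_{rj}$ by $\beta H_{rj}$. As $\beta\to0$, $\tilde T_1$ sends minus their average to entry $r$ of the heavy copy of column 1. In turn, $\tilde T_2$ sends minus that entry to each of them.
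3. The $\beta^{-1}$ copies of the heavy row have couplings $\beta^{3/2}H_{rj}$. Since $\|\Gamma^{-1}H_0\|_2=1/\beta$, they contribute $O(\sqrt\beta)$ to both maps.

These limits in $\beta$ are uniform in $M$ and $d$, because $\|AA^T\|=1$. Also $\|\Pi\|\le\sqrt2$. So our order of parameters lets us bring $\tilde T_1,\tilde T_2$ within any prescribed absolute constant of maps $T_1,T_2$ satisfying

$$\|T_1\|\le\tfrac32,\qquad\|T_2\|\le1,\qquad T_1T_2T_1=T_1.\tag{16}$$

**Lemma 5**

*Let $h=\|T_1(g^W+T_2u)\|$. Suppose that a run starts in the face near $z^*$ with*

$$\|g^W\|<2h,\qquad\|u\|<h/10.\tag{17}$$

*Then GCD and GCD′ satisfy $|s|\ge\kappa\|g\|$ at every step, where $\kappa>0$ depends only on $k$, $\beta$ and $\epsilon$.*

*Proof.* We first show that GCD restores (17) after each pair of phases. Suppose for the moment that $\tilde T_i=T_i$. By (16), neither phase changes $h$, and (17) implies $\|g^W\|>h/2$.

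At $z^*$, the diagonal of $P$ is constant within each factor, and $\epsilon<1/400$. So the $W$ phase leaves a gradient $e$ with $\|e\|\le\|g^W\|/20\le h/10$. It changes $u$ to

$$u'=T_1(g^W+T_2u)+(I-T_1T_2)u-T_1e,$$

and therefore $0.6h\le\|u'\|\le1.4h$. The $H$ phase then leaves $\|u''\|\le0.07h$. The new gradient in $W$ is $e+T_2(u'-u'')$, of norm at most $1.6h$.

Thus (17) is restored with room to spare. Using $\tilde T_i$ changes each of these quantities, including $h$, by at most an absolute constant times $h\max_i\|\tilde T_i-T_i\|$. So (17) is still restored, and $\|u'\|\ge h/2$.

It follows that every phase of GCD begins with $p^{\rm init}\ge c\|g\|^2$. For GCD′ this holds by definition.

Within a phase, the objective of each row or column subproblem decreases. Its Hessian is a principal submatrix of $\Gamma$ or $\Gamma'$, so its gradient grows by at most a factor depending on $k$ and $\beta$. By (16), the same is true of $\|g\|$. Every update therefore has

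$$s^2\ge\epsilon p^{\rm init}\ge\kappa^2\|g\|^2.\qquad∎$$

*Proof of Theorem 3.* The constants $\kappa$ and $C_3$ do not depend on $M$, so we can choose $M$ as Lemma 4 requires.

For small $\delta>0$, consider $z=z^*+\delta P^+\ell$. There $g=\delta\ell+o(\delta)$ and

$$\Phi=\frac{\delta^2}{2\mu}+o(\delta^2)>0.$$

Condition (17) also holds, because $\ell$ is supported on $W$ and $\|T_1\ell\|/\|\ell\|\to1$ as $\nu\to0$. Both conditions persist on a relatively open subset of the face.

To obtain an open set in the whole space, give the variables off the support any positive values whose gains lie in $(\delta^{3/2},2\delta^{3/2})$. These values are $O(\delta^{3/2})$, so the gains on the support remain $O(\delta^2)$. Each selection strategy first sets these variables to zero and touches nothing else. GCD and GCD′ do so in one pair of phases. FastHals enters the face in one sweep.

Lemma 1 now gives convergence. Lemmas 4 and 5, with (14), give each selection strategy cost at least $cN^{1+\alpha}/\tau$. Comparing with (13) completes the proof. ∎

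On these data a phase has $O(N)$ updates, since each subproblem can gain only $O(p^{\rm init})$. So GCD also needs a factor $cN^\alpha$ more outer iterations than FastHals. Theorem 3 further shows that the exponent in Theorem 1 cannot be lowered.

## 5. RELATIONS WITH OTHER RESULTS

### 5.1 Comparisons between update orders

The closest earlier results compare cyclic and random orders. For consistently ordered matrices, Gauss–Seidel has twice the rate of the Jacobi method [16]. [7] and [8] give classes of quadratics on which the cyclic order beats the random order. In [8], the ratio becomes unbounded as the Hessian approaches the identity. That effect is absorbed by the term $N$ in (2), whereas our separation occurs on ill-conditioned problems.

For Gibbs samplers, [9] exhibits polynomial gaps between the mixing times of different scans as the number of blocks grows. [5] and [11] compare scans through operator norms, for which a deterministic scan can gain only a constant factor. Our results concern the spectral radius with a fixed number of groups. They show that it can improve on the norm by a power of the dimension, and they determine that power for NMF.

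A separation from random selection would not by itself give Theorem 3, since greedy selection can concentrate its updates on a few slow variables. The duplicated rows and Lemma 4 rule this out.

### 5.2 Non-normal iterations

The numerical range of a product of finitely many orthogonal projections lies in a sector with vertex 1 ([4, 1]). Lemma 2 finds the relevant angle for NMF. Treating the $2k$ groups as unrelated would give $\cot(\pi/2k)$ and the weaker exponent $1-1/k$.

Cancelling the poles of a resolvent by a Blaschke product is a standard device; see [3] for estimates of non-normal matrices in the disc. The matrix in Lemma 3 is a discrete fractional integral, a classical example from the theory of Volterra operators [6]. The idea that a skew-symmetric term can lift the slowest eigenvalue appears in work on non-reversible diffusions [12]. There the skew term is chosen freely, while here it is dictated by the Hessian. Finally, Gram matrices close to $\mathbf 1\mathbf 1^T$ are the ones that [15] uses to make the cyclic order slow. We use the same rotation to make it fast.

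## 6. DISCUSSION AND CONCLUSIONS

For rank $k\ge3$, the worst-case price of greedy variable selection in least squares NMF is $N^{1-2/k+o(1)}$. For rank two it is at most $N^{o(1)}$.

These results are local and asymptotic, and the data in Theorem 3 are specially tuned. FastHals may pass through a long transient before reaching its asymptotic rate. So the results do not conflict with the speedups at moderate accuracy reported in [10].

For GCD with separate thresholds, we have proved only the lower bound. Its phases may spend updates on one factor while much larger gains remain in the other, and we do not know whether this can raise the exponent. Taking $p^{\rm init}$ over both factors removes that possibility at no extra cost.
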